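# Strategic information disclosure with private preferences and correlated sources: an obstruction to cross-shaped equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform that can display only one of two items may show the more surprising one, weighted by the user's reported interest. Vasconcelos and Câmara proved that this is equilibrium behavior for independent symmetric sources. We ask whether the rule can be adjusted for correlation. We consider all *cross-shaped* policies, whose boundary consists of four continuous, strictly monotone curves that leave a common point, one in each quadrant, and are unbounded in both coordinates. For a nondegenerate Gaussian pair with any nonzero correlation, we prove that a cross-shaped equilibrium policy exists at exactly one preference weight. Feedback is therefore worthless in every equilibrium that uses only such policies. At every other weight, every equilibrium estimator has normalized Lipschitz constant at least one, however small the correlation. We also obtain a local obstruction for non-Gaussian sources. Informative equilibria of other shapes still exist when the preference has a positive density.

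## I. Introduction

A user who is shown one piece of content also learns something about the content that was passed over. The platform's best choice depends on this inference, which in turn depends on how the platform chooses. Vasconcelos and Câmara [1] study this loop in a game that combines verifiable disclosure [2] with cheap talk [3]. The user sends one of $n$ messages about a private preference, and the platform reveals one of two sources. For independent symmetric sources, they construct equilibria that use all $n$ messages. After each message the platform follows a *weighted-quadratic disclosure* (WQD) policy, whose boundary is a pair of crossing lines.

Pieces of content are rarely independent. One would expect a small correlation to bend the two lines slightly and leave the rest of the equilibrium intact. We show that this expectation is false, even if the four arms of the cross may bend separately and their meeting point may move. Our results are as follows, where the preference is assumed to have a positive density.

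- For nondegenerate Gaussian sources with correlation $\rho\ne0$, a cross-shaped equilibrium policy exists for the weight $w$ if and only if $w\sigma_1^2=(1-w)\sigma_2^2$ (Theorem 1). At all other weights, equilibria of every shape have steep estimators (Corollary 1).
- For the same sources, equilibria built from cross-shaped policies make no use of feedback. If constant policies are also allowed, at most three messages can have different payoffs, whatever the alphabet size. This bound is attained (Theorem 2).
- For independent sources with continuous, positive, symmetric densities, an explicit condition on a small dependence rules out cross-shaped equilibria converging to the WQD policy. For every such pair and every weight, some perturbation meets the condition (Theorem 3).
- A best equilibrium exists and uses all $n$ messages. For correlated Gaussian sources, at least $n-1$ of its policies are not cross-shaped (Theorem 4).

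The closest earlier result is due to Vasconcelos and Mitra [4]. With equal weights, they proved that disclosing the larger magnitude is person-by-person optimal for Gaussian sources that are independent or have equal variances. For other covariances, [4] and [5] restrict the estimators to be linear or affine. Theorem 1 shows that the two cases solved in [4] are the only Gaussian cases with a solution of this shape. Equal weighted variances may be a reasonable assumption for one known receiver. With private preferences, informative feedback necessarily violates it.

Numerical work on this model [6], and a counterexample in a related one [7], concern the global *optimality* of simple scheduling rules. Our obstruction concerns their existence as equilibria. News selection has also been studied in economics [8], [9].

Section II describes the game. Section III contains the results and their proofs. Section IV revisits the example of [1], and Section V lists what remains open.

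## II. Problem setup

The platform observes $(X_1,X_2)$, which has a continuous positive density on $\mathbb R^2$, zero means and finite variances $\sigma_1^2,\sigma_2^2$. The user observes a preference $\Theta\in[0,1]$. It is independent of the sources and has a density $\pi$ that is positive on $(0,1)$. These assumptions hold throughout.

### A. Communication constraints and game sequence

The user sends $M=\psi(\Theta)\in\{1,\dots,n\}$. After message $m$, the platform picks an index $i=\gamma_m(X_1,X_2)\in\{1,2\}$ and transmits $(i,X_i)$. The user keeps the disclosed value. The hidden one is estimated by $\eta_{1,m}(X_2)$ if $i=2$, and by $\eta_{2,m}(X_1)$ if $i=1$. All maps are measurable.

### B. Loss function

Both agents incur the loss $\Theta(X_1-\hat X_1)^2+(1-\Theta)(X_2-\hat X_2)^2$. The *error pair* of message $m$ is

$$G_m=\mathbf E\big[(X_1-\eta_{1,m}(X_2))^2\mathbf 1(\gamma_m=2)\big],\qquad H_m=\mathbf E\big[(X_2-\eta_{2,m}(X_1))^2\mathbf 1(\gamma_m=1)\big].$$

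A user of type $\theta$ who sends $m$ expects to lose $L_m(\theta)=\theta G_m+(1-\theta)H_m$. A message is *used* if it has positive probability. After a used message, the platform evaluates the loss with the weight $w_m=\mathbf E[\Theta\mid M=m]\in(0,1)$.

### C. Solution concept

For a weight $w\in(0,1)$, define the normalized sources

$$U=\sqrt w\,X_1,\qquad V=\sqrt{1-w}\,X_2 .$$

Let $g(v)$ be the estimate of $U$ when $v$ is disclosed, and $h(u)$ the estimate of $V$ when $u$ is disclosed. The platform's gain from disclosing source 1 rather than source 2 is

$$\begin{aligned}D(u,v)&=(u-g(v))^2-(v-h(u))^2\\&=\big[(u+h(u))-(v+g(v))\big]\big[(u-h(u))+(v-g(v))\big].\end{aligned}\tag{1}$$

**Definition 1.** A triple $(\gamma,g,h)$ is a *continuation equilibrium* for $w$ if:

1. For almost every $(u,v)$, $\gamma=1$ when $D>0$ and $\gamma=2$ when $D<0$.
2. Almost surely, the estimate of the hidden source is its conditional mean given the transmitted signal.

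A *Bayesian Nash equilibrium* (BNE) consists of a continuation equilibrium for each message and a policy $\psi$ such that $\psi(\theta)$ minimizes $L_m(\theta)$ for every $\theta$. The weight must be $w_m$ when $m$ is used.

Allowing a null exceptional set in condition 1 strengthens our nonexistence results. The equilibria that we construct satisfy it everywhere, as [1] requires.

**Definition 2.** A policy $\gamma$ is *cross-shaped* if there is a center $(u_0,v_0)$ and, for each of the four open quadrants around it, an increasing bijection $\tau$ of $(0,\infty)$ such that in that quadrant

$$\gamma(u,v)=\begin{cases}1,& |v-v_0|<\tau(|u-u_0|),\\ 2,& |v-v_0|>\tau(|u-u_0|).\end{cases}$$

The four curves on which equality holds are its *arms*.

**Remark 1.** The WQD policy discloses the larger of $|u|$ and $|v|$. It has center $(0,0)$ and $\tau(t)=t$ in every quadrant. Definition 2 requires no symmetry, differentiability or closeness to this policy.

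## III. Main Result

Our method is to follow a rectangular spiral inscribed in the cross. For unbalanced correlated Gaussian sources, we show that the equilibrium conditions prevent the spiral from closing, from growing without bound, and from shrinking to a point.

Fix a cross-shaped policy and a point $P_0$ on its northeast arm. Move left to the northwest arm, down to the southwest arm, right to the southeast arm, up to the northeast arm, and continue. Relative to the center, the corners are

$$P_0=(z_0,z_1),\quad P_1=(-z_2,z_1),\quad P_2=(-z_2,-z_3),\quad P_3=(z_4,-z_3),\quad P_4=(z_4,z_5),\ \dots$$

Each $z_{j+1}$ is the image of $z_j$ under an increasing homeomorphism of $(0,\infty)$ that depends only on $j$ modulo 4. The return map $T:z_0\mapsto z_4$ is therefore also an increasing homeomorphism.

*Side $j$* joins $P_{j-1}$ to $P_j$. Odd sides are horizontal and even sides are vertical. Up to its endpoints, each side is exactly the set of states compatible with one transmitted signal. In the coordinate that increases along the direction of travel, side $j$ is the interval $[-z_{j-1},z_{j+1}]$. Let $r_j$ be its half-length. Let $\xi_j$ be the mean of this coordinate under the joint density restricted to the side.

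**Proposition 1.** *In a cross-shaped continuation equilibrium there are numbers $e_j>0$ such that, for all $j\ge1$,*

$$e_{j-1}=z_{j-1}+\xi_j,\qquad e_j=z_{j+1}-\xi_j.\tag{2}$$

*Consequently, with $B_j=z_j-\xi_j$,*

$$2r_j=z_{j-1}+z_{j+1}=e_{j-1}+e_j,\qquad B_{j+1}=z_j+\xi_j=B_j+2\xi_j.\tag{3}$$

*Proof.* For almost every $v\neq v_0$, the estimate $g(v)$ is the conditional mean on a bounded interval whose endpoints depend continuously on $v$. The same holds for $h$. After changing $g$ and $h$ on null sets, we may assume that these formulas hold for all $v\ne v_0$ and $u\ne u_0$.

Then $D$ is continuous in each open quadrant. It is nonnegative on one side of the arm and nonpositive on the other, so it vanishes on the arm. Let $e_j$ be the common value of $|u-g(v)|$ and $|v-h(u)|$ at $P_j$. The mean of a side lies in its interior, which gives (2) and $e_j>0$. Adding the identities in (2) gives the first part of (3). Equating the two expressions for $e_j$ gives the second. ∎

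### A. Spirals for Gaussian Sources

In this subsection, $(U,V)$ has density proportional to $e^{-q}$, where

$$q(u,v)=\tfrac a2u^2+\tfrac b2v^2-cuv,\qquad 0<a<b,\quad 0<c<\sqrt{ab}.\tag{4}$$

Lemmas 2–4 concern a hypothetical cross-shaped continuation equilibrium for this density. Let $N(s,k)$ be the mean of the density proportional to $e^{sy-ky^2/2}$ on $[-1,1]$.

**Lemma 1.** *The function $N$ is odd and strictly increasing in $s$. For $s>0$ it is strictly decreasing in $k$. Near $(0,0)$,*

$$N(s,k)=\tfrac13s-\tfrac2{45}sk+O(|s|^3+|s|k^2).\tag{5}$$

*Proof.* Oddness follows by reflection, and $\partial_sN$ is a positive variance. We can write $N=\mathbf E[Y\tanh(sY)]$, where $Y$ has density proportional to $\cosh(sy)e^{-ky^2/2}$ on $[0,1]$. For $s>0$,

$$\partial_kN=-\tfrac12\operatorname{Cov}\big(Y\tanh(sY),\,Y^2\big)<0,$$

because both functions of $Y$ are strictly increasing. Finally, $N$ is smooth and odd in $s$, and $\partial_sN(0,k)=\frac13-\frac k2\left(\frac15-\frac19\right)+O(k^2)$. ∎

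**Lemma 2.** *No spiral closes: $T$ has no fixed point.*

*Proof.* Suppose that $P_4=P_0$. Opposite sides have equal lengths, so (3) gives

$$e_0+e_1=e_2+e_3,\qquad e_1+e_2=e_3+e_0.$$

Hence $e_0=e_2$ and $e_1=e_3$, and the rectangle is a square. Let $r$ be its half-side and $(\bar u,\bar v)$ its midpoint. Put $\delta=r-e_0$. On the top and right sides, the conditional mean exceeds the midpoint of the side by $\delta$. On the bottom and left sides, it exceeds the midpoint by $-\delta$.

With $p=r(c\bar v-a\bar u)$, the top and bottom sides give

$$N(p+cr^2,ar^2)=\delta/r=-N(p-cr^2,ar^2).$$

Lemma 1 forces $p=0$, that is, $a\bar u=c\bar v$. The vertical sides similarly give $b\bar v=c\bar u$. The top and right sides now yield

$$N(cr^2,ar^2)=\delta/r=N(cr^2,br^2).$$

This contradicts Lemma 1, since $c>0$ and $a<b$. ∎

**Lemma 3.** *It is impossible that $T(z)>z$ for all $z$.*

*Proof.* In that case $z_j\to\infty$ along a spiral. Put $\alpha=c/a$ and $\beta=c/b$. By (4), $0<\beta<\min\{1,\alpha\}$.

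Consider a normal law of variance $\sigma^2$ truncated to an interval, and let $p$ be the point of the interval nearest the mode. On either side of $p$, the density of the distance $y$ from $p$ is $e^{-y^2/(2\sigma^2)}$ times a nonincreasing function. This distance is therefore stochastically dominated by a half-normal variable, and the truncated mean is within $\sigma$ of $p$.

On the line containing side $j$, the conditional mode in the oriented coordinate is $-\alpha z_j+O(1)$ for odd $j$, and $\beta z_j+O(1)$ for even $j$. The bounded terms account for the center. Thus

$$\xi_j=\begin{cases}-\min\{\alpha z_j,z_{j-1}\}+O(1),&j\text{ odd},\\ \phantom{-}\min\{\beta z_j,z_{j+1}\}+O(1),&j\text{ even}.\end{cases}$$

Let $j$ be even. Then $B_j\ge(1-\beta)z_j-O(1)$, so $B_j\to\infty$ along even indices. By (3),

$$B_{j+1}\le(1+\beta)z_j+O(1)\le\frac{1+\beta}{1-\beta}B_j+O(1).\tag{6}$$

If $z_j\le\alpha z_{j+1}$, then

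$$B_{j+2}=z_j+\xi_j-2z_j+O(1)=-B_j+O(1),$$

which is impossible for large $j$. So for all large even $j$,

$$B_{j+1}=(1+\alpha)z_{j+1}+O(1),\qquad B_{j+2}=(1-\alpha)z_{j+1}+O(1).$$

The second identity forces $\alpha<1$. Combining both with (6),

$$B_{j+2}\le\frac{(1-\alpha)(1+\beta)}{(1+\alpha)(1-\beta)}\,B_j+O(1).$$

The coefficient lies in $(0,1)$ because $\beta<\alpha<1$. Hence $B_j$ is bounded above along even indices, a contradiction. ∎

The remaining case is more delicate, because a small spiral closes to leading order. We track the cube of the error times the density. This choice is suggested by the cube-root law of high-resolution quantization [10].

**Lemma 4.** *It is impossible that $T(z)<z$ for all $z$.*

*Proof.* In that case $z_{j+4}<z_j$ for all $j$, and $z_j\to0$. Put

$$s_j=\tfrac12\big(q(P_j)-q(P_{j-1})\big),\qquad k_j=\begin{cases}ar_j^2,&j\text{ odd},\\ br_j^2,&j\text{ even}.\end{cases}$$

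Parametrize side $j$ affinely by $y\in[-1,1]$ in the direction of travel. The density on it is proportional to $e^{-s_jy-k_jy^2/2}$, so

$$e_j=r_j\big(1+N(s_j,k_j)\big),\qquad e_{j-1}=r_j\big(1-N(s_j,k_j)\big).\tag{7}$$

Below we consider a bounded number of consecutive sides far along the spiral, and write $r$ for the half-length of the first.

*Step 1: the center is the origin.* Since $s_j=O(r_j)$, (5) and (7) show that all half-lengths in the block equal $r+O(r^2)$. By (3), all its corners are within $O(r)$ of the center. Let $d_j$ be the unit direction of side $j$, and let $\nabla q$ denote the gradient at the center. Then $s_j=r\,\nabla q\cdot d_j+O(r^2)$, so

$$e_j-e_{j-1}=\tfrac23r^2\,\nabla q\cdot d_j+O(r^3).$$

Using (3) and $d_{j+2}=-d_j$,

$$z_{j+3}-z_{j-1}=(e_{j+2}-e_j)+(e_{j+1}-e_{j-1})=\tfrac43r^2\,\nabla q\cdot d_{j+1}+O(r^3).$$

The left side is negative, and $d_{j+1}$ cycles through all four coordinate directions. Dividing by $r^2$ and letting $j\to\infty$ gives $\nabla q=0$. The center is therefore the origin.

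*Step 2: an increasing quantity.* Now $s_j=O(r^2)$, and (7) shows that the half-lengths in a block equal $r+O(r^3)$. Consider one late turn, with corners relabeled $P_0,\dots,P_4$. By (3), $z_4-z_0$ and $z_5-z_1$ are $O(r^3)$. Substituting the corners in (4),

$$2(s_1+s_3)=\tfrac a2(z_4^2-z_0^2)+2c(r_1z_1+r_3z_3)=4cr^2+O(r^4),$$

where we used $z_1+z_3=2r_2$. Also,

$$2(s_1+s_2+s_3+s_4)=q(P_4)-q(P_0)=O(r^4).$$

It follows that

$$s_1+s_3=2cr^2+O(r^4),\qquad s_2+s_4=-2cr^2+O(r^4).\tag{8}$$

Define $\Psi_j=3\ln e_j-q(P_j)$. By (5) and (7),

$$\Psi_j-\Psi_{j-1}=3\ln\frac{1+N(s_j,k_j)}{1-N(s_j,k_j)}-2s_j=-\tfrac4{15}s_jk_j+O(r^6).$$

Summing over the turn and using (8),

$$\Psi_4-\Psi_0=\tfrac8{15}\,c\,(b-a)\,r^4+O(r^6).$$

So $\Psi$ increases over every sufficiently late turn. But $e_j\to0$ and $q(P_j)\to0$, which gives $\Psi_j\to-\infty$. This is a contradiction. ∎

### B. Structural Results

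Define the *balanced weight*

$$w^\circ=\frac{\sigma_2^2}{\sigma_1^2+\sigma_2^2}.$$

**Theorem 1 (Structure).** *Let $(X_1,X_2)$ be Gaussian with correlation $\rho\in(-1,1)$, and let $w\in(0,1)$. A cross-shaped continuation equilibrium for $w$ exists if and only if $\rho=0$ or $w=w^\circ$.*

*Proof.* The density of $(U,V)$ is proportional to $\exp(-\frac a2u^2-\frac b2v^2+cuv)$, with

$$a=\frac1{(1-\rho^2)w\sigma_1^2},\qquad b=\frac1{(1-\rho^2)(1-w)\sigma_2^2},\qquad c=\rho\sqrt{ab}.$$

Suppose that $\rho\neq0$ and $w\ne w^\circ$, so that $c\ne0$ and $a\ne b$. Reflecting a coordinate and exchanging the coordinates both preserve cross-shaped equilibria. We may therefore assume (4). By Lemma 2 and continuity, $T(z)-z$ has a constant nonzero sign. Lemmas 3 and 4 exclude both signs.

The converse is known [1], [4], and we recall the argument. If $\rho=0$, the WQD policy with $g=h=0$ is an equilibrium. If $a=b$, the WQD policy induces $g=h=\phi$ for an odd function $\phi$. For $t>0$, the number $t\pm\phi(t)$ is the mean of the density proportional to $e^{(a\pm c)ty-ay^2/2}$ on $[0,2t]$. Both the tilt and the upper endpoint increase with $t$, since $|c|<a$. The two odd functions $t\pm\phi(t)$ are thus strictly increasing. By (1), $D$ has the sign of $(u-v)(u+v)$, as required. ∎

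The next statement places no restriction on the policy. We write $\operatorname{Lip}$ for the Lipschitz constant on $\mathbb R$, which may be infinite.

**Corollary 1.** *For Gaussian sources with $0<|\rho|<1$ and $w\neq w^\circ$, every continuation equilibrium satisfies*

$$\max\{\operatorname{Lip}g,\operatorname{Lip}h\}\ge1.$$

*Proof.* Otherwise the four maps $u\pm h(u)$ and $v\pm g(v)$ are increasing homeomorphisms of $\mathbb R$. The first factor in (1) then has the sign of $\varphi_+(u)-v$, for an increasing homeomorphism $\varphi_+$. The second has the sign of $v-\varphi_-(u)$, for a decreasing homeomorphism $\varphi_-$. The two graphs meet exactly once, and $D>0$ precisely between them. The policy therefore agrees almost everywhere with a cross-shaped one, contrary to Theorem 1. ∎

**Remark 2.** Correlation permits constant policies. For Gaussian sources, write $\mathbf E[V\mid U]=\lambda U$, and suppose that $0<|\lambda|\le1$. Always disclosing source 1 is a continuation equilibrium with $h(u)=\lambda u$ and the off-path estimate $g(v)=v/\lambda$. Indeed,

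$$|u-g(v)|=|v-h(u)|/|\lambda|\ge|v-h(u)|.$$

Choosing $w$ so that $|\lambda|=1$ shows that the constant in Corollary 1 cannot be increased.

We now return to the user's messages.

**Lemma 5.** *In any BNE, two used messages with the same weight have the same error pair.*

*Proof.* Let $w_m=w_{m'}=w$. The affine function $L_m-L_{m'}$ is nonpositive on the senders of $m$ and nonnegative on the senders of $m'$. Its average over either group is its value at $w$, which must be zero. It therefore vanishes for almost every sender of $m$. Since the prior has no atoms, it vanishes identically. ∎

**Theorem 2 (Number of messages).** *Let the sources be Gaussian with $0<|\rho|<1$, and let $n$ be arbitrary.*

1. *A BNE in which every used message is followed by a cross-shaped policy exists if and only if $\mathbf E[\Theta]=w^\circ$. In such a BNE, all used messages have the same error pair.*
2. *If every used message of a BNE is followed by a cross-shaped or constant policy, then the used messages have at most three distinct error pairs. Three is attained when $n\ge3$, $\sigma_1=\sigma_2$, and $\pi$ is symmetric about $1/2$.*

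*Proof.* By Theorem 1, each used message with a cross-shaped policy has weight $w^\circ$. By Lemma 5, these messages share one error pair. If all used messages are of this kind, averaging their weights gives $\mathbf E[\Theta]=w^\circ$. Conversely, under this equality, let all types send one message and let the balanced WQD equilibrium follow every message. This proves part 1.

The two constant policies have error pairs $(0,\sigma_2^2(1-\rho^2))$ and $(\sigma_1^2(1-\rho^2),0)$. This gives the bound in part 2.

For attainment, put $S=\sigma_1^2(1-\rho^2)$. The WQD equilibrium at $w^\circ=1/2$ has an error pair $(G^\circ,G^\circ)$. Each source is hidden with probability $1/2$, and truncating a normal law to a bounded interval strictly reduces its variance. Hence $0<G^\circ<S/2$.

Offer three policies: always disclose source 2, use WQD with weight $1/2$, and always disclose source 1. Their losses are $\theta S$, $G^\circ$ and $(1-\theta)S$. The user's best response has thresholds $G^\circ/S$ and $1-G^\circ/S$. The middle interval has conditional mean $1/2$, as required. The top interval has mean $w>1/2$, so $|\lambda|=|\rho|\sqrt{(1-w)/w}\in(0,1)$ and Remark 2 applies. The bottom interval is symmetric. Any further messages are left unused and copy one of these continuations. ∎

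### C. Non-Gaussian Sources

A local form of the obstruction holds for much more general densities. Fix $w$, and let $f_U,f_V$ be continuous, positive, even densities. Consider joint densities

$$f_\varepsilon(u,v)=f_U(u)f_V(v)\big(1+\varepsilon\kappa(u,v)+o(\varepsilon)\big),\tag{9}$$

where $\kappa$ is continuous and the remainder is uniform on compact sets. Let $\mathbf E_t$ denote expectation under $f_Uf_V$ conditioned on $|U|,|V|<t$. Define

$$A_U(t)=\frac{2tf_U(t)}{\int_{-t}^tf_U},\qquad A_V(t)=\frac{2tf_V(t)}{\int_{-t}^tf_V},\qquad \chi=1-A_U-A_V,$$

$$\Omega(t)=\mathbf E_t\big[V\big(\kappa(t,V)-\kappa(-t,V)\big)\big]-\mathbf E_t\big[U\big(\kappa(U,t)-\kappa(U,-t)\big)\big].$$

The function $\chi$ always takes both signs. Indeed, $\chi(0+)=-1$, while integrability gives $\liminf_{t\to\infty}t(f_U(t)+f_V(t))=0$.

We say that cross-shaped policies *converge to WQD* if their centers tend to the origin and their four functions $\tau$ tend pointwise to the identity.

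**Theorem 3 (Small dependence).** *Suppose that $\Omega$ has no zero on some compact interval $K\subset(0,\infty)$ on which $\chi$ takes both signs. Then there is no sequence of cross-shaped continuation equilibria for $f_\varepsilon$, with $0\ne\varepsilon\to0$, that converges to WQD.*

*Proof.* Suppose that there is such a sequence. By monotonicity, the functions $\tau$ and their inverses converge locally uniformly. In this proof we measure $z_j$ and $\xi_j$ from the origin rather than from the center, which preserves (2) and (3). A turn starting at $z_0=t\in K$ has $z_j=t+o(1)$ and $B_j=t+o(1)$. All error terms below are uniform in $t\in K$.

Let $C(x,y)$ be the mean of $f_U$ on $[-x,y]$. It is continuously differentiable for $x,y>0$, with $C(x,y)=-C(y,x)$ and $\partial_yC(t,t)=A_U(t)/2$. Hence

$$C(z_0,z_2)+C(z_2,z_4)=C(z_2,z_4)-C(z_2,z_0)=\big(\tfrac12A_U(t)+o(1)\big)(z_4-z_0).$$

The left side is the value of $\xi_1+\xi_3$ under the unperturbed density. An analogous identity holds for $\xi_2+\xi_4$.

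By (9), the perturbation changes each $\xi_j$ by $\varepsilon$ times the covariance of the oriented coordinate with $\kappa$ on that side, plus $o(\varepsilon)$. The four covariances sum to $\Omega(t)+o(1)$. Thus (3) gives

$$B_5-B_1=\big(A_U(t)+o(1)\big)(z_4-z_0)+\big(A_V(t)+o(1)\big)(z_5-z_1)+2\varepsilon\big(\Omega(t)+o(1)\big).\tag{10}$$

At a fixed point of $T$, all three differences in (10) vanish. This is impossible for small $\varepsilon$, since $\Omega$ is bounded away from zero on $K$. So $T(t)-t$ has a constant sign $\varsigma$ on $K$, and $z_5-z_1$ has the same sign. Pass to a subsequence along which $\varsigma$ and the sign of $\varepsilon$ are constant.

Take any $[t_1,t_2]\subset K$. Start a spiral at $t_1$ if $\varsigma=1$, and at $t_2$ if $\varsigma=-1$. It leaves through the other endpoint after finitely many turns, with overshoot $o(1)$. Sum (10) over these turns. The left side telescopes to $\varsigma(t_2-t_1)+o(1)$. The first two terms on the right give Riemann sums of vanishing mesh. Their errors total $o(1)$ because the increments have one sign. Therefore

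$$\varsigma\int_{t_1}^{t_2}\chi(t)\,dt=2\varepsilon\sum_{\text{turns}}\big(\Omega(t)+o(1)\big)+o(1).$$

For small $\varepsilon$, every summand has the sign of $\Omega$ on $K$. The integrals of $\chi$ over subintervals of $K$ are thus all nonnegative or all nonpositive. This is impossible, since $\chi$ is continuous and takes both signs. ∎

**Remark 3.** The hypothesis holds whenever $\Omega$ has no zero on $(0,\infty)$. Here are two examples, both of which preserve the marginals.

- Let $f_\varepsilon=f_Uf_V\,(1+\tanh(\varepsilon uv))$. Then $\Omega(t)=2t\,\mathbf E_t[V^2-U^2]$. This never vanishes if $f_U/f_V$ is strictly monotone on $(0,\infty)$, as for Laplace densities with different scales.
- For arbitrary $f_U,f_V$, let $f_\varepsilon=f_Uf_V(1+\varepsilon\kappa)$ with the bounded function $\kappa=uv\,(|u|-|v|)_+e^{-u^2}$. The first expectation in $\Omega$ is positive and the second is zero.

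### D. Existence Result

As in [1], an informative equilibrium can be obtained from a planner's problem. Here the planner must optimize over all policies, so we first need an attainment result. We use the standard compactness method for games of incomplete information [11], [12].

**Lemma 6.** *For every $w\in(0,1)$, some disclosure policy and estimator minimize $wG+(1-w)H$ and form a continuation equilibrium with $G,H>0$.*

*Proof.* The problem is to minimize

$$\mathbf E\min\{(U-g(V))^2,(V-h(U))^2\}.$$

Relax $g$ and $h$ to independently randomized rules with values in the compact space $[-\infty,\infty]$. We use two facts from [12]. First, transition kernels from a Borel probability space on $\mathbb R$ to a compact metric space are weakly sequentially compact. Second, the expectation under a product of two such kernels is jointly weakly continuous, provided that the observations have a product law and the integrand is measurable, integrably bounded, and continuous in the actions.

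Apply the second fact under the product of the marginals. As integrand, take the cost truncated at a finite level, multiplied by the ratio of the joint density to the product density. Letting the level increase shows that the relaxed cost is lower semicontinuous. It therefore has a minimizer.

With the rule for $h$ fixed, the conditional cost of an estimate at $v$ is lower semicontinuous in that estimate, by Fatou's lemma. Replace the rule for $g$ by a measurable pointwise minimizer, and then do the same for $h$. Replace infinite values by zero. None of these steps increases the cost.

Let $\gamma$ be a pointwise best response. The estimates must be conditional means almost surely, since otherwise they could be strictly improved. We have thus obtained a continuation equilibrium.

If $\gamma=1$ almost surely, replacing $g$ by zero would strictly reduce the cost, because $|U|<|V-h(U)|$ with positive probability. So $\mathbf P(\gamma=2)>0$. Since $\mathbf P(U=g(V))=0$, we get $G>0$. Likewise $H>0$. ∎

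**Theorem 4 (Existence).** *Under the assumptions of Section II, for every $n$ some BNE minimizes the ex ante loss over all policies. It partitions the types into $n$ intervals with distinct weights, and none of its disclosure policies is constant. If the sources are Gaussian with $\rho\ne0$, at least $n-1$ of its continuations are not cross-shaped and satisfy $\max\{\operatorname{Lip}g,\operatorname{Lip}h\}\ge1$.*

*Proof.* Conditional-mean estimators minimize both errors of any disclosure policy. Let $\mathcal E\subset[0,\sigma_1^2]\times[0,\sigma_2^2]$ be the closure of the resulting set of error pairs. The continuous function

$$\int_0^1\min_m\{\theta G_m+(1-\theta)H_m\}\,\pi(\theta)\,d\theta$$

attains its minimum on the compact set $\mathcal E^n$. This minimum is a lower bound on the ex ante loss of any policies. Fix a minimizer and a best response $\psi$ to it.

A used message contributes $\mathbf P(M=m)L_m(w_m)$ to the loss. Give it the continuation equilibrium of Lemma 6 for $w_m$. Give each unused message a copy of a used continuation. The loss under $\psi$ does not increase, so it still equals the minimum. Hence $\psi$ remains a best response for almost every type. Changing it on a null set yields an optimal BNE.

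Suppose that two messages have the same error pair. Replace one of them by the policy that always discloses source 1. Since every $G_m$ is positive, all types near 1 gain strictly and no type loses. This contradicts optimality. The $n$ error pairs are therefore distinct, so no copies were made and all messages are used.

The lower envelope of these distinct affine losses gives the interval partition. Lemma 5 shows that the weights are distinct, so at most one equals $w^\circ$. Theorem 1 and Corollary 1 give the last claim. ∎

## IV. Numerical Example

The example in [1] has independent Gaussian sources with variances 1 and 2, a uniform preference, and $n=2$. Its reported equilibrium weights are approximately $0.31$ and $0.81$.

Now let $\rho=0.01$. We have $w^\circ=2/3$ and $\mathbf E[\Theta]=1/2$. By Theorem 2, no BNE uses only cross-shaped policies, for any $n$. Even the uninformative equilibrium of this shape disappears.

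Consider the weight $w=0.31$. In the original units, Corollary 1 says that every continuation equilibrium satisfies

$$\operatorname{Lip}\eta_2\ge\sqrt{\frac w{1-w}}\approx0.67\qquad\text{or}\qquad\operatorname{Lip}\eta_1\ge\sqrt{\frac{1-w}w}\approx1.49.$$

The corresponding regression slopes are only about $0.014$ and $0.007$.

At this weight, $\chi$ changes sign near $t=1.08$, which corresponds to $|x_1|\approx1.9$ and $|x_2|\approx1.3$. The obstruction in Theorem 3 therefore arises at ordinary realizations of the sources.

## V. Conclusions and Future work

We have determined exactly which Gaussian sources and weights admit a cross-shaped equilibrium policy. Under independence, such policies support any number of informative messages [1]. Under any nonzero correlation, they support no useful feedback. The best equilibrium still uses every message, but it must rely on other shapes.

Our results concern exact equilibria. Theorems 1–3 do not cover boundaries with jumps, flat pieces, or horizontal or vertical asymptotes, although Corollary 1 applies to them. We do not know whether equilibria with irregular boundaries can approach WQD in probability as $\rho\to0$. The shape of the policies in Theorem 4, and the extension to more than two sources, also remain open.
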